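# Stochastic programs with shared matrices in almost quadratic arithmetic work per scenario

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage convex quadratic stochastic programs with $S$ scenarios and KKT blocks of order at most $d$, in which the scenarios share their matrices up to scaling and $O(d)$ entries. Schur decomposition and clustering-based preconditioning both factorize every scenario block separately. We show that the whole program can be solved for less than the best known cost of doing this once. For every $\delta>0$, if $S$ exceeds a power of $d$ that depends on $\delta$, a randomized algorithm finds an $\varepsilon$-solution in $Sd^{2+\delta}$ exact arithmetic operations. The bound omits factors that are polylogarithmic in the dimensions, in $1/\varepsilon$, and in a given bound on the data and on a primal-dual solution. For dense blocks it is almost linear in the size of the deterministic equivalent. The algorithm relies on fast rectangular matrix multiplication, and we make no claim about finite precision.

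**Keywords** Stochastic programming · Fixed recourse · Schur decomposition · Krylov methods · Complexity

## 1 Preliminaries

The subject of this work is the two-stage program

$$\min\ \tfrac12x_0^TQ_0x_0+c_0^Tx_0+\sum_{s\in\mathcal S}\left(\tfrac12x_s^TQ_sx_s+c_s^Tx_s\right)\tag{1a}$$

$$\text{s.t.}\quad W_0x_0=b_0,\quad x_0\ge0,\tag{1b}$$

$$T_sx_0+W_sx_s=b_s,\quad x_s\ge0,\quad s\in\mathcal S.\tag{1c}$$

Here $\mathcal S:=\{1,\dots,S\}$, the probabilities are absorbed into $Q_s$ and $c_s$, and $Q_0,\dots,Q_S$ are symmetric positive semidefinite. Block $s\in\{0,\dots,S\}$ has $n_s$ variables and $m_s$ equations, with $n_s+m_s\le d$. The first stage may thus be as large as a scenario. There are $n\le(S+1)d$ variables in total.

We abbreviate (1) as $\min\{F(x):Ax=b,\ x\ge0\}$, where $F(x)=\frac12x^TQx+c^Tx$. We assume that there is a solution $\bar x$, with value $F^*$ and equality multiplier $\bar y$. We also assume that we are given $\Gamma\ge2$ that bounds the norms of $Q,A,b,c,\bar x,\bar y$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a vector $x$ with

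$$x\ge0,\qquad \|Ax-b\|\le\varepsilon,\qquad |F(x)-F^*|\le\varepsilon.\tag{2}$$

No condition on rank, strict feasibility, or completeness of the recourse is imposed. Our main result concerns the following case.

**Assumption 1** (shared matrices) There are matrices $\bar Q,\bar W,\bar T$ such that, for every $s\in\mathcal S$, each of $Q_s,W_s,T_s$ is given as a scalar multiple of the corresponding one of $\bar Q,\bar W,\bar T$, plus a matrix with $O(d)$ nonzero entries.

The shared matrices may be dense, and the vectors $b_s,c_s$ are arbitrary. Assumption 1 includes the *special data case* of Cao, Laird and Zavala [3], in which only the right-hand sides and linear costs are random.

For a diagonal matrix $D=\operatorname{blkdiag}\{D_0,\dots,D_S\}$ of order $n$ and for $\rho\ge0$, the *KKT matrix* is

$$K:=\begin{bmatrix}K_1&&&B_1\\&\ddots&&\vdots\\&&K_S&B_S\\B_1^T&\cdots&B_S^T&K_0\end{bmatrix},\quad K_s:=\begin{bmatrix}Q_s+\rho I+D_s&W_s^T\\W_s&-\rho I\end{bmatrix},\quad B_s:=\begin{bmatrix}0&0\\T_s&0\end{bmatrix}.\tag{3}$$

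Its Schur complement is

$$Z:=K_0-\sum_{s\in\mathcal S}B_s^TK_s^{-1}B_s.\tag{4}$$

An interior-point (IP) method uses (3) with $\rho=0$ and with $D$ holding the ratios of bound multipliers to variables. If $\rho>0$ and $D$ is positive, then $K$ and all $K_s$ are quasi-definite, so they are nonsingular and so is $Z$. After enlarging $d$ by a constant factor, we take $d$ to be a perfect square. We pad each $K_s$ with an identity block and each $B_s$ with zeros so that they have order $d$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Scalar functions act on vectors entrywise. The notation $\tilde O$ hides powers of $\log(2Sd)$, and $\omega$ is the exponent of matrix multiplication. An *operation* is an exact arithmetic operation, square root, or comparison on real numbers, or the drawing of a uniform or normal random number.

## 2 Shared-matrix setting

We first place the result in the literature. We then describe the iteration on which it rests.

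### 2.1 Related work and contributions

Structure-exploiting IP methods factorize the blocks $K_s$ and assemble $Z$ [2]. The assembly can be avoided by preconditioning with a sample of the scenarios [21], or with representatives of scenario clusters chosen inside the solver [3]. The preconditioner of [3] still factorizes all $S$ blocks at every iteration. Its authors also tested a variant in which each block is replaced by its representative, and found that it performs poorly. In the special data case, however, the blocks differ only through their diagonals and probability weights. Simplex methods exploit this by reusing a basis for several scenarios [1], with no worst-case saving. This leaves the question of how much work a scenario really requires when its matrices are shared.

The best previous bounds that we know for (1) with dense blocks and large $S$ treat it as a problem of treewidth $O(d)$. For linear programs, and up to logarithmic factors, they give $Sd^3$ [9] and $Sd^{(\omega+3)/2}$ [8, 12]. The second bound is $Sd^{2.625}$ with the recently announced estimate $\omega\le9/4$ [20], and it would be $Sd^{2.5}$ if $\omega=2$. Factorizing each block once costs about $Sd^\omega$. So does solving $S$ uncoupled linear programs by the fastest general methods [7, 22].

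We obtain the following results. Fix $\delta>0$, and let $\kappa=\kappa(\delta)$ be the constant of Fact 1 below.

- Under Assumption 1 and for $S\ge d^{\kappa}$, the exact Schur complement and the solution of a KKT system cost $O(Sd^{2+\delta})$ operations (Theorem 2).
- Under Assumption 1 and for $S\ge d^{\kappa+1/2}$, an $\varepsilon$-solution of (1) costs $Sd^{2+\delta}$ operations up to logarithmic factors (Theorem 3). This is the main result.
- Without Assumption 1 and for every $S$, the cost is $Sd^{\omega+\delta}$ up to logarithmic factors (Theorem 4).

For comparison, the deterministic equivalent can have order $Sd^2$ nonzero coefficients.

Several ingredients come from earlier work. The linear programming algorithm of [22] avoids low-rank updates of inverses and instead samples from a nonlinear residual through a tree of sketches. We borrow that plan and give our own self-contained version of it. Sketch trees are also used in [9]. Our residual is that of Douglas–Rachford splitting [18] with the smoothing function of [5]. Alternating a cheap inner procedure with a diagonal rescaling follows Chubanov [6], and step lengths based on a running maximum appear in [14]. Representing an inverse by block Krylov and block Hankel matrices is due to Eberly et al. [10].

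Our contribution lies in handling many scenarios and their coupling. Krylov processes for different scenarios can be run side by side, so that one product with a dense block costs almost $O(d)$. They give each $K_s^{-1}$ as a product of two matrices. Multiplying out each product would be too expensive, but their *sum* is a single rectangular product. For the same reason we cannot afford all rows of $K_s^{-1}B_s$, which couple scenario $s$ to the first stage. We therefore design an iteration that needs, for each KKT matrix, an average of only $\tilde O(\sqrt d)$ such rows and $\tilde O(\sqrt d)$ backsolves per scenario. Each of these costs about $d^{3/2}$ operations.

### 2.2 Rescaling iteration

Except in Theorem 2, we set $\rho:=\varepsilon/(3\Gamma^2)$. Define

$$F_\rho(x):=F(x)+\frac\rho2\|x\|^2+\frac1{2\rho}\|Ax-b\|^2.$$

The gradient of $F_\rho$ is $Mx+q$, where $M:=Q+\rho I+A^TA/\rho$ and $q:=c-A^Tb/\rho$. Its unique minimizer $x^*$ over $x\ge0$ satisfies

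$$\nu^*:=Mx^*+q\ge0,\qquad x_i^*\nu_i^*=0,\quad i=1,\dots,n.\tag{5}$$

We seek a positive diagonal matrix $D$ with a small value of

$$\Psi(D):=\|D^{1/2}x^*\|_1+\|D^{-1/2}\nu^*\|_1.\tag{6}$$

The algorithm never evaluates $\Psi$. It only maintains a number $\sigma>0$ for which $\Psi(D)\le192n\sigma$.

For $z\in\Re^n$ let

$$f(z):=\sqrt{z^2+4},\qquad u(z):=\tfrac12(f(z)+z),\qquad v(z):=\tfrac12(f(z)-z).$$

Then $u,v>0$, $u-v=z$, and $u_iv_i=1$. Given $D$ and $\sigma$, define

$$G:=D^{1/2}(M+D)^{-1}D^{1/2},\qquad \bar q:=D^{-1/2}q/\sigma,\qquad r(z):=G\,(f(z)-\bar q)-u(z).\tag{7}$$

Let $L$ be the smallest positive integer with $L\ge1+192\log_2(128Ln)$, so that $L=O(\log 2n)$. Let $H:=64Ln$.

**Trial** (input $D,\sigma$)

1. Set $z_i=0$ and $R_i=1$ for all $i$. Draw $\hat\ell$ uniformly from $\{0,\dots,LH-1\}$.
2. For $\ell=0,1,\dots$:
   - 2.1 If $\|R\|_1>H/2$, return $D$.
   - 2.2 If $\ell=\hat\ell$, return $D\operatorname{diag}(v(z))^2$.
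   - 2.3 Draw $\tau$ uniformly from $(0,H)$. Let $r=r(z)$ and $\pi_i=\max\{R_i,|r_i|\}$.
   - 2.4 For all $i$ with $\pi_i\ge\tau$, set $z_i\leftarrow z_i+R_ir_i/\pi_i$ and then $R_i\leftarrow\max\{R_i,|z_i|\}$.

The matrix $D$ is fixed throughout a trial. Step 2.3 defines $r$ mathematically, and Sect. 4 shows how to carry out the step while computing only a small part of it. The *radii* $R_i$ never decrease, they at most double in one iteration, and they satisfy $|z_i|\le R_i$.

## 3 Rescaling and decomposition properties

We first show that a small value of $\Psi$ yields a solution and that a trial reduces $\Psi$. We then turn to the linear algebra.

**Lemma 1** *There is an absolute constant $\gamma$ with the following properties. First, $\Psi(I)\le n(\Gamma/\varepsilon)^\gamma$. Second, if $\Psi(D)\le(\varepsilon/\Gamma)^\gamma$, then $\hat x:=\max\{-(M+D)^{-1}q,\,0\}$ is an $\varepsilon$-solution.*

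*Proof* We have $\|M\|\le3\Gamma^2/\rho$ and $\|q\|\le2\Gamma^2/\rho$. By (5), $\rho\|x^*\|^2\le x^{*T}Mx^*=-q^Tx^*$, so $\|x^*\|\le\|q\|/\rho$. Hence $1/\rho$, $\|M\|$, $\|x^*\|$ and $\|\nu^*\|$ are bounded by a fixed power of $\Gamma/\varepsilon$. This gives the first claim.

Let $h:=-(M+D)^{-1}q-x^*$. Then $(M+D)h=-(\nu^*+Dx^*)$. Since $(M+D)^{-1}\preceq D^{-1}$,

$$\rho\|h\|^2\le h^T(M+D)h\le\|D^{-1/2}(\nu^*+Dx^*)\|^2\le\Psi(D)^2.$$

Also $\|\hat x-x^*\|\le\|h\|$. For large enough $\gamma$ we obtain

$$F_\rho(\hat x)-F_\rho(x^*)\le\|\nu^*\|\|h\|+\tfrac12\|M\|\|h\|^2\le\varepsilon/6=\rho\Gamma^2/2.$$

Since $F_\rho(x^*)\le F_\rho(\bar x)\le F^*+\rho\Gamma^2/2$, it follows that $F(\hat x)\le F_\rho(\hat x)\le F^*+\rho\Gamma^2$.

Put $t:=\|A\hat x-b\|$. The point $\bar x$ minimizes $F(x)+\bar y^T(Ax-b)$ over $x\ge0$, so $F(\hat x)\ge F^*-\Gamma t$. Therefore $t^2/(2\rho)-\Gamma t\le\rho\Gamma^2$, which implies $t\le3\rho\Gamma=\varepsilon/\Gamma$. All conditions in (2) follow. □

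For fixed $D$ and $\sigma$, define

$$u^*:=D^{1/2}x^*/\sigma,\quad v^*:=D^{-1/2}\nu^*/\sigma,\quad z^*:=u^*-v^*,\quad P(z):=v(z)^Tu^*+u(z)^Tv^*.$$

Then $P\ge0$, and (5) and (6) give

$$\|z^*\|_1=\Psi(D)/\sigma,\qquad \Psi\big(D\operatorname{diag}(v(z))^2\big)=\sigma P(z).\tag{8}$$

**Lemma 2** *For every $z$, the vector $r=r(z)$ satisfies*

$$r^T(z^*-z)\ge\|r\|^2+P(z)-n.\tag{9}$$

*Proof* Let $\bar M:=D^{-1/2}MD^{-1/2}$, so that $G=(I+\bar M)^{-1}$. By (7), $(I+\bar M)(u+r)=u+v-\bar q$. Equivalently, $v-r=\bar M(u+r)+\bar q$. By (5), $v^*=\bar Mu^*+\bar q$. Since $\bar M$ is positive definite,

$$0\le(u+r-u^*)^T(v-r-v^*)=(u-u^*)^T(v-v^*)+r^T(z^*-z)-\|r\|^2.$$

The first term on the right equals $n-P(z)$, because $u^Tv=n$ and $u^{*T}v^*=0$. □

To analyze a trial, we ignore Step 2.2 and denote the iterates by $z^\ell,R^\ell$, with $r^\ell:=r(z^\ell)$. Let $\bar\ell$ be the first index at which $\|R^\ell\|_1>H/2$ or $\ell=LH$. This sequence is independent of $\hat\ell$, and the actual trial follows an initial part of it.

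**Theorem 1** *If $\Psi(D)\le192n\sigma$, then*

$$\mathbb E\left[\frac12\|R^{\bar\ell}\|_1+\frac1H\sum_{\ell<\bar\ell}\Big(\frac12\|r^\ell\|^2+P(z^\ell)\Big)\right]\le2Ln.\tag{10}$$

*With probability at least $3/4$, the trial returns a matrix $D'$ with $\Psi(D')\le16n\sigma$.*

*Proof* By (8), $\|z^*\|_1\le192n$. For $\ell<\bar\ell$, inequality (9) gives

$$\|r^\ell\|\le\|z^*-z^\ell\|+\sqrt n\le193n+H/2\le H.$$

Thus $\pi_i\le H$, and coordinate $i$ is selected in Step 2.4 with conditional probability $\pi_i/H$. Consider the potential

$$\Phi(z,R):=\sum_{i=1}^n\left(\frac{z_i^2/2-z_iz_i^*}{R_i}+\frac{R_i}2-|z_i^*|\log_2R_i\right).$$

First update $z$ with $R$ held fixed. The conditional expectation of the change in $\Phi$ is

$$\frac1H\sum_i\left(r_i(z_i-z_i^*)+\frac{R_ir_i^2}{2\pi_i}\right)\le-\frac1H\left(\frac12\|r\|^2+P(z)-n\right),\tag{11}$$

where we used $R_i\le\pi_i$ and (9).

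Next suppose that a radius grows from $R_i$ to $R_i'=|z_i|\le2R_i$, where $z_i$ is the updated value. The first term of the $i$th summand changes by

$$-\left(\frac{R_i'^2}2-z_iz_i^*\right)\frac{R_i'-R_i}{R_iR_i'}\le-\frac{R_i'-R_i}2+|z_i^*|\frac{R_i'-R_i}{R_i}\le-\frac{R_i'-R_i}2+|z_i^*|\log_2\frac{R_i'}{R_i}.$$

The last step uses $t\le\log_2(1+t)$ for $t\in[0,1]$. The changes in the other two terms cancel this bound. Updating the radii therefore does not increase $\Phi$.

Initially $\Phi=n/2$. At index $\bar\ell$ we have $\|R\|_1\le H$ and $|z_i|\le R_i$, so

$$\Phi\ge\tfrac12\|R^{\bar\ell}\|_1-192n\log_2(2H).$$

We sum (11) up to the bounded stopping time $\bar\ell\le LH$. The left side of (10) is then at most $n/2+Ln+192n\log_2(128Ln)$, which is at most $2Ln$ by the choice of $L$.

By (10) and Markov's inequality, $\|R^{\bar\ell}\|_1>H/2=32Ln$ has probability at most $1/8$. Outside this event, $\hat\ell<\bar\ell$. Since $\hat\ell$ is uniform and independent, (10) also gives $\mathbb E[P(z^{\hat\ell});\ \hat\ell<\bar\ell]\le2n$. The event that $\hat\ell<\bar\ell$ and $P(z^{\hat\ell})>16n$ therefore has probability at most $1/8$. The result follows from (8). □

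Because the radii never decrease, their total size limits the number of coordinates that *ever* acquire a large radius. This will limit the number of rows of $K_s^{-1}B_s$ that we must compute.

For the linear algebra we use two published results.

**Fact 1** ([19]; see also [13]) For every $\delta>0$ there is an integer $\kappa\ge1$ such that a $d\times d$ matrix can be multiplied by a $d\times d^\kappa$ matrix, and a $d\times d^\kappa$ matrix by a $d^\kappa\times d$ matrix, in $O(d^{\kappa+1+\delta})$ operations.

For instance, $\delta=0.2$ permits $\kappa=3$ [17]. We fix such a pair $(\delta,\kappa)$ and allow constants to depend on it.

**Fact 2** ([10, 11, 16]; see [4, Sect. 2.4]) Let $\mathcal H$ be a nonsingular block Hankel matrix with $m\times m$ blocks of order $\beta$. Up to factors polylogarithmic in $m\beta$, one can compute in $O(m\beta^3)$ operations a representation of $\mathcal H^{-1}$ that can be applied to a vector in $O(m\beta^2)$ operations.

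A *request* is one of two tasks. The first is to multiply a vector by one of $O(1)$ matrices that are common to all scenarios and have size at most $d\times d$. The second is to add an outer product of two vectors to a common $d\times d$ accumulator, which is read only at the end. Under Assumption 1, a product of $K_s$, $B_s$ or $B_s^T$ with a vector takes $O(1)$ requests and $O(d)$ other operations.

**Lemma 3** *Suppose that $N$ procedures, none of which depends on another, make at most $h$ requests each. All requests can be served in $O(h(N+d^\kappa)d^{1+\delta})$ operations.*

*Proof* Advance every procedure to its next request. Sort the requests by the matrix that they involve and divide each class into groups of $d^\kappa$, padding the last group with zeros. There are $O(N/d^\kappa+1)$ groups, and each is one product of a type covered by Fact 1. Repeat this $h$ times. □

Let $X,Y\in\Re^{d\times d}$ have independent standard normal entries, drawn after the blocks are fixed. The same two matrices serve all scenarios. Let $Y_\beta$ consist of the first $\beta$ columns of $Y$, and define

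$$C_s:=XX^TK_s^2,\qquad \mathcal K_{s,\beta}:=\big[\,Y_\beta,\ C_sY_\beta,\ \dots,\ C_s^{d/\beta-1}Y_\beta\,\big].$$

**Lemma 4** *If $K_s$ is symmetric and nonsingular and $\beta$ divides $d$, then $\mathcal K_{s,\beta}$ is nonsingular with probability one.*

*Proof* The determinant is a polynomial in the entries of $X$ and $Y_\beta$, so it suffices to find one point at which it is nonzero. Let $\Theta:=\operatorname{diag}(1,\dots,d)$. Let the columns of $Y'$ be the indicator vectors of a partition of $\{1,\dots,d\}$ into $\beta$ sets of equal size. For $X=K_s^{-1}\Theta^{1/2}$ and $Y_\beta=K_s^{-1}Y'$ we have $C_s=K_s^{-1}\Theta K_s$ and

$$K_s\mathcal K_{s,\beta}=[\,Y',\ \Theta Y',\ \dots,\ \Theta^{d/\beta-1}Y'\,].$$

After permuting rows and columns, this matrix is block diagonal with nonsingular Vandermonde blocks. □

A *backsolve* is the product of some $K_s^{-1}$, $s\in\mathcal S$, with a vector.

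**Theorem 2** *Let Assumption 1 hold. Let $D$ and $\rho$ be such that $K_1,\dots,K_S$ and $Z$ are nonsingular. The following hold with probability one.*

*(a) The matrices $Z$ and $Z^{-1}$ can be computed, and a system with matrix $K$ solved exactly, in $O((S+d^\kappa)d^{2+\delta})$ operations. Afterwards, any single backsolve costs $O(d^2)$.*

*(b) After $\tilde O((S+d^\kappa)d^{2+\delta})$ further operations, any batch of $N$ backsolves, in any scenarios, costs $\tilde O((N+d^\kappa)d^{3/2+\delta})$.*

*Proof* (a) The matrix $C_s$ is self-adjoint for the inner product $\langle w,w'\rangle=w^TK_s^2w'$. Run the Lanczos three-term recurrence for $C_s$ in this inner product, starting from $Y_1$. By Lemma 4 with $\beta=1$, it produces $d$ orthonormal vectors $w_{s1},\dots,w_{sd}$ without breakdown. It uses $O(d)$ requests and $O(d^2)$ other operations.

Orthonormality gives $\sum_jw_{sj}w_{sj}^T=K_s^{-2}$. Consequently,

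$$K_s^{-1}=\sum_{j=1}^d(K_sw_{sj})\,w_{sj}^T,\qquad Z=K_0-\sum_{s\in\mathcal S}\sum_{j=1}^d(B_s^TK_sw_{sj})(B_s^Tw_{sj})^T.\tag{12}$$

Forming these vectors and accumulating $Z$ takes another $O(d)$ requests per scenario. Lemma 3 with $N=S$ and $h=O(d)$ gives the stated cost, which also covers the $O(d^3)$ operations needed to invert $Z$. We keep $w_{sj}$ and $K_sw_{sj}$, so the first identity in (12) performs a backsolve in $O(d^2)$ operations. Block elimination then solves a system with $K$ in $O(Sd^2)$ operations.

(b) Take $\beta=\sqrt d$ and write $\mathcal K_s:=\mathcal K_{s,\beta}$. By Lemma 4, $\mathcal H_s:=\mathcal K_s^TK_s^2\mathcal K_s$ is nonsingular. By self-adjointness, its $(i,j)$ block is $Y_\beta^TK_s^2C_s^{i+j}Y_\beta$ for $0\le i,j<\sqrt d$. It is therefore block Hankel.

Computing its distinct blocks column by column takes $O(d)$ requests and $O(d^2)$ other operations. The representation of Fact 2 takes $\tilde O(d^2)$ operations. Lemma 3 now gives the setup cost.

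For a backsolve we use

$$K_s^{-1}=K_s\,\mathcal K_s\,\mathcal H_s^{-1}\,\mathcal K_s^T.$$

The blocks of $\mathcal K_s^Tw$ are $Y_\beta^T(C_s^T)^iw$ for $i<\sqrt d$, and they take $O(\sqrt d)$ requests. A product with $\mathcal K_s$ takes the same number by Horner's rule. All other work, including the product with $\mathcal H_s^{-1}$, is $\tilde O(d^{3/2})$. Lemma 3 with $h=O(\sqrt d)$ completes the proof. □

The proof uses the symmetry of the $Q_s$ but not their semidefiniteness. Theorem 2 thus applies to the KKT systems of [3] in the special data case, and to their nonconvex counterparts.

## 4 Complexity results

We now assemble the algorithm and count its operations. Let $\eta\in(0,1/2)$ be the permitted failure probability, and let $\Lambda:=\log(2n\Gamma/\varepsilon)$.

**Solution scheme**

1. **Initialize.** Set $D=I$ and $\sigma=(\Gamma/\varepsilon)^\gamma$.
2. **Rescale.** While $192n\sigma>(\varepsilon/\Gamma)^\gamma$:
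   - 2.1 Prepare the linear algebra for the KKT matrix (3) with the current $D$.
   - 2.2 Run $J$ independent trials with input $D,\sigma$, where $J$ is odd.
   - 2.3 Replace $D$ by the entrywise median of the outputs, and halve $\sigma$.
3. **Recover.** Return $\max\{-(M+D)^{-1}q,\,0\}$.

Step 2 is executed $O(\Lambda)$ times. Call a trial *good* if its output $D'$ satisfies $\Psi(D')\le16n\sigma$. Our implementations lose a little of the success probability in Theorem 1, and the next result allows for this.

**Lemma 5** *Suppose that every trial returns a positive diagonal matrix and is good with probability at least $0.7$ whenever $\Psi(D)\le192n\sigma$. For some $J=O(\log(\Lambda/\eta))$, the scheme returns an $\varepsilon$-solution with probability at least $1-\eta$.*

*Proof* By Lemma 1, the inequality $\Psi(D)\le192n\sigma$ holds initially, and it suffices to preserve it. Suppose that it holds at the start of a pass. By Hoeffding's inequality, at least $2J/3$ trials are good, except with probability $e^{-J/450}$.

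The contribution of coordinate $i$ to (6) is monotone in $D_{ii}$, because $x_i^*\nu_i^*=0$. For at least $J/2$ trials this contribution is therefore no smaller than its value at the median. At least $J/6$ of those trials are good. Summing over $i$ gives

$$\frac J6\,\Psi(D_{\rm med})\le\sum_{\text{good trials}}\Psi(D')\le16n\sigma J.$$

Hence $\Psi(D_{\rm med})\le192n(\sigma/2)$. A union bound over the passes finishes the proof. □

To implement a trial we need the structure of $G$. Eliminating the multipliers in (3) shows that $(M+D)^{-1}$ is the submatrix of $K^{-1}$ that belongs to the primal variables. In particular, Step 3 is one KKT solve. Let $E_s:=[\,D_s^{1/2}\ \ 0\,]\in\Re^{n_s\times d}$, and put

$$G_s:=E_sK_s^{-1}E_s^T,\quad V_s:=E_sK_s^{-1}B_s\quad(s\in\mathcal S),\qquad G_0:=0,\quad V_0:=-E_0.$$

Block inversion of (3) gives $G=\operatorname{blkdiag}\{G_0,\dots,G_S\}+VZ^{-1}V^T$, where $V$ stacks $V_0,\dots,V_S$. The part of the residual in block $s$ is therefore

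$$r_s=g_s+V_s\xi,\qquad g_s:=G_s(f_s-\bar q_s)-u_s,\qquad \xi:=Z^{-1}\sum_{s=0}^SV_s^T(f_s-\bar q_s).\tag{13}$$

Below, the subscript $s$ always denotes a block and the subscript $i$ a coordinate.

We also record three estimates for a trial with $\Psi(D)\le192n\sigma$. The threshold $\tau_\ell$ of iteration $\ell$ is uniform on $(0,H)$ and independent of the past. For every $t>0$ it follows that

$$\mathbb E\,\#\{\ell<\bar\ell:\tau_\ell\le t\}\le Lt,\tag{14a}$$

$$\mathbb E\sum_{\ell<\bar\ell}\#\{i:R_i^\ell\ge\tau_\ell\}\le LH/2,\tag{14b}$$

$$\mathbb E\sum_{\ell<\bar\ell,\ \tau_\ell>t}\frac{\|r^\ell\|^2}{\tau_\ell^2}\le\frac1{Ht}\,\mathbb E\sum_{\ell<\bar\ell}\|r^\ell\|^2\le\frac{4Ln}t.\tag{14c}$$

Here (14b) uses $\|R^\ell\|_1\le H/2$, and (14c) uses $\int_t^\infty\tau^{-2}\,d\tau=1/t$ and (10).

### 4.1 Shared matrices

A *block operation* is the product of a vector with $G_s$, $V_s$, $V_s^T$ or $Z^{-1}V_s^T$. We count $Z^{-1}$ among the common matrices. A block operation then consists of at most one backsolve, $O(1)$ requests, and $O(d)$ other operations. After the setup of Theorem 2, it costs $O(d^2)$ when performed alone. A batch of $N$ block operations costs $\tilde O((N+d^\kappa)d^{3/2+\delta})$.

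**Lemma 6** *Let Assumption 1 hold, and suppose that the setup of Theorem 2 has been performed. A trial can be implemented in $\tilde O((S+d^{\kappa+1/2})d^{2+\delta})$ operations so that the hypothesis of Lemma 5 holds.*

*Proof* Assume for now that $\Psi(D)\le192n\sigma$.

*Stored quantities.* We maintain $z$, $R$, $\|R\|_1$, $\xi$ and all $g_s$ explicitly. Call a coordinate *heavy* if $R_i>\sqrt d$. For a heavy coordinate $i$ in block $s$, we store the corresponding columns of $G_s$, $V_s^T$ and $Z^{-1}V_s^T$. By (13), we can then evaluate $r_i$, or update $g_s$ and $\xi$ after a change of $z_i$, in $O(d)$ operations. The heavy coordinates are kept in a search tree ordered by radius.

We also arrange the blocks $0,\dots,S$ as the leaves of a balanced binary tree, so that each node represents a cluster $\mathcal C$ of blocks. For each trial we draw matrices $\Omega_s\in\Re^{p\times n_s}$ with independent normal entries of mean zero and variance $1/p$. Node $\mathcal C$ stores

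$$\sum_{s\in\mathcal C}\Omega_sg_s\qquad\text{and}\qquad\sum_{s\in\mathcal C}\Omega_sV_s.$$

The second sum is constant during the trial. A change of one $g_s$ is propagated to the first sums in $O(pd+p\log 2S)$ operations. Initializing all these quantities takes one batch of $O(pS)$ block operations and $O(pSd)$ other operations.

By (13), a node can evaluate its *estimate* $\|\sum_{s\in\mathcal C}\Omega_sr_s\|^2$ in $O(pd)$ operations. For fixed $r$, the estimate is distributed as $\chi_p^2/p$ times the *mass* $\sum_{s\in\mathcal C}\|r_s\|^2$. It lies within a factor of two of the mass, except with probability $2e^{-p/16}$.

The sequence $r^\ell$ defined in Sect. 3 does not depend on the $\Omega_s$. We can therefore choose $p=O(\log 2Sd)$ so that, with probability at least $39/40$, all estimates at all $\ell<\bar\ell$ are within this factor. We describe an iteration on this event.

*One iteration.* We first choose a set of *open* blocks. If $\tau\le\sqrt d$, all blocks are open. Otherwise we search the cluster tree from the root. A visited node is accepted if its estimate is at least $\tau^2/2$, and the children of accepted nodes are visited. The accepted leaves are the open blocks.

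Every block with $\|r_s\|\ge\tau$ is opened in this way. Every accepted node has mass at least $\tau^2/4$, so at most $4\|r\|^2/\tau^2$ nodes are accepted at each depth.

We compute $r_s$ for each open block by one block operation. We also compute $r_i$ for each heavy coordinate outside these blocks that has $R_i\ge\tau$. Every remaining coordinate has $R_i<\tau$ and $|r_i|<\tau$. We can thus execute Step 2.4 exactly.

Next we update $g_s$ and $\xi$. This takes two block operations for each open block, and it uses the stored columns for the other changed coordinates. We then update both trees. Finally, we compute the three columns of each coordinate that has just become heavy.

If $\tau\le d$, the block operations of the iteration are performed in $O(1)$ batches. If $\tau>d$, they are performed one at a time.

*Expected cost.* Recall that $n=O(Sd)$. There are at most $LH=\tilde O(n)$ iterations. Evaluating the root in each of them costs $\tilde O(Sd^2)$ in total. By (14b), the individual updates of heavy coordinates have the same bound in expectation.

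By (14a), iterations with $\tau\le\sqrt d$ open $\tilde O(S\sqrt d)$ blocks in expectation. By (14c), the other iterations accept $\tilde O(n/\sqrt d)=\tilde O(S\sqrt d)$ nodes in expectation. Apart from block operations, each open block or accepted node costs $\tilde O(d)$.

The radii never decrease and their sum never exceeds $H$. Hence at most $H/\sqrt d=\tilde O(S\sqrt d)$ coordinates ever become heavy. The expected total number of block operations is therefore $\tilde O(S\sqrt d)$.

By (14a) with $t=d$, the expected number of batches is $\tilde O(d)$. Their expected cost is

$$\tilde O\big((S\sqrt d+d\cdot d^\kappa)\,d^{3/2+\delta}\big)=\tilde O\big((S+d^{\kappa+1/2})\,d^{2+\delta}\big).$$

Now consider an iteration with $\tau>d$. A coordinate that becomes heavy had $R_i\le\sqrt d<\tau$, so it was selected because $|r_i|\ge\tau$. Counting these coordinates and the open blocks, the iteration has $\tilde O(\|r\|^2/\tau^2)$ block operations. By (14c) with $t=d$, there are $\tilde O(S)$ such operations in expectation. They cost $O(d^2)$ each.

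*Truncation.* On the event that the estimates are accurate, we have bounded the cost by a random variable whose expectation is $\tilde O((S+d^{\kappa+1/2})d^{2+\delta})$. We stop the trial and return $D$ if the cost exceeds 40 times this bound. The cost bound then holds for every input, and the output is always a positive diagonal matrix. By Theorem 1 and Markov's inequality, the trial is good with probability at least $3/4-1/40-1/40=0.7$. □

**Theorem 3** *Fix $\delta>0$ and let $\kappa$ be as in Fact 1. Suppose that the convex program (1) satisfies Assumption 1 and that a bound $\Gamma$ as in Sect. 1 is given. With probability at least $1-\eta$, the solution scheme returns an $\varepsilon$-solution in*

$$\tilde O\Big((S+d^{\kappa+1/2})\,d^{2+\delta}\,\Lambda\log(\Lambda/\eta)\Big)$$

*operations, where $\Lambda=\log(2n\Gamma/\varepsilon)$. In particular, for $S\ge d^{\kappa+1/2}$ the work per scenario is $d^{2+\delta}$ up to logarithmic factors.*

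*Proof* Forming $q$ takes $O(Sd^2)$ operations. Each of the $O(\Lambda)$ passes performs the setup of Theorem 2 with new matrices $X,Y$. It then runs $O(\log(\Lambda/\eta))$ trials as in Lemma 6 and takes $n$ medians. Step 3 is covered by Theorem 2(a). Correctness follows from Lemma 5. □

For example, the pair $(\delta,\kappa)=(0.2,3)$ gives $d^{2.2}$ operations per scenario, up to logarithmic factors, when $S\ge d^{3.5}$. This is already below the bound $d^{9/4}$ for one factorization. With $T_s=0$, the theorem also covers a batch of uncoupled linear or convex quadratic programs that share their matrices.

### 4.2 General data

If the scenario matrices are unrelated, their Krylov processes cannot be combined. The same scheme still solves (1) for the cost of logarithmically many Schur decompositions.

**Theorem 4** *Fix $\delta>0$. For any convex program (1) with a given bound $\Gamma$ as in Sect. 1, an $\varepsilon$-solution can be found with probability at least $1-\eta$ in $\tilde O(Sd^{\omega+\delta}\Lambda\log(\Lambda/\eta))$ operations.*

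*Proof* In each pass we compute $Z^{-1}$ and all matrices $G_s$, $V_s$ and $Z^{-1}V_s^T$ explicitly, in $O(Sd^{\omega+\delta})$ operations. The same cost covers Step 3. Every coordinate now has the three columns that Lemma 6 stores for heavy coordinates.

We build the sketch tree with single coordinates as leaves, ordered by block, in $\tilde O(nd)$ operations. A change of $z_i$ affects at most $d$ consecutive leaves and their $O(d+\log 2n)$ ancestors. It therefore costs $\tilde O(d)$.

In each iteration, the coordinates with $R_i\ge\tau$ are read from a search tree ordered by radius. If $\tau\le1$, these are all the coordinates. If $\tau>1$, we also search the sketch tree, which finds all coordinates with $|r_i|\ge\tau$. By (14b), and by (14c) with $t=1$, a trial handles $\tilde O(n)$ coordinates and nodes in expectation, at a cost of $\tilde O(d)$ each. Its expected cost is $\tilde O(Sd^2)$. The accuracy of the sketches and the truncation are treated as in Lemma 6, and Lemma 5 applies. □

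## 5 Conclusions and future work

When a two-stage convex quadratic program has sufficiently many scenarios and they share their matrices, each scenario requires only $d^{2+\delta}$ arithmetic operations up to logarithmic factors. This count covers the entire solution process, and it allows a first stage as large as a scenario. It does not require the scenarios to be close in their right-hand sides, costs, or active sets.

The result is asymptotic. The exponent $\kappa$ supplied by the known constructions grows as $\delta$ decreases, and the Krylov recurrences are used in exact arithmetic. We have not implemented the method. A version with the same bit complexity is a natural next question, in view of recent progress on single linear systems [15]. We also leave open the case of a shared recourse matrix with dense, unrelated technology matrices $T_s$, and the multi-stage case. Finally, an instance satisfying Assumption 1 can be described by $O(d^2+Sd)$ numbers, and we have proved no lower bound that excludes subquadratic work per scenario.
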